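# The clutter inequalities are exact for graph triangulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clutter inequalities were introduced by Studený and Cussens for learning decomposable models. They define facets of the *chordal graph polytope*, but they are known not to describe it. We ask what they say about the task of *triangulating a given graph* $H$, and show that they solve it exactly for every $H$. With the edges of $H$ fixed to one, the clutter relaxation gives the treewidth, the minimum fill-in and the minimum of every supermodular cost, under arbitrary restrictions on the cliques. The minimal triangulations of $H$ form a face of the chordal graph polytope, which the clutter inequalities describe completely. This face is given by linear equations and one non-negativity constraint per potential maximal clique, which extends a theorem of Dantzig, Hoffman and Hu from cycles to all graphs. A formula for its dimension implies that every graph has more potential maximal cliques than minimal separators. In contrast, cluster inequalities together with clutters of bounded size cannot distinguish treewidth two from arbitrarily large treewidth.

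*Keywords:* chordal graph polytope, clutter inequalities, minimal triangulation, potential maximal clique, treewidth, minimum fill-in

## 1. Introduction: the question and its background

Chordal graphs arise in two optimization tasks for graphical models [12]. In *structure learning* one looks for a chordal graph that fits the data. In *junction tree construction* a graph $H$ is given, and one looks for a cheap chordal supergraph, called a *triangulation* of $H$.

Studený and Cussens [16] proposed to merge the two tasks by learning a decomposable model directly. They studied the chordal graph polytope $D_N$, showed that their *clutter inequalities* define facets of it, and conjectured that these inequalities and one lower bound describe it. They verified this for at most five nodes. They also announced a proof of an analogous conjecture for forests, and an integer programming formulation. The general conjecture was later disproved by Studený, Cussens and Kratochvíl [17].

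The counterexample leaves the second task open, so we ask:

> If the edges of a graph $H$ are fixed to one, does linear programming (LP) over the clutter inequalities find an optimal triangulation of $H$?

Polyhedral work on triangulation has mostly used variables for edges or elimination orderings. Bergman *et al.* [2] found several families of facets of the chordal completion polytope in edge variables. Integer programs for treewidth, whose relaxations give lower bounds, are studied in [6, 11]. Dynamic programs such as those of [1, 3] can be turned into exact LPs by the method of Martin, Rardin and Campbell [13], using auxiliary variables for the steps of the recursion. The closest complete description without such variables that we know of is due to Dantzig, Hoffman and Hu [5]; see also [8, 18]. It concerns triangulations of a polygon and, for graphs, covers the case in which $H$ is a cycle.

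We answer the question affirmatively, in three senses.

- The clutter relaxation meets exactly the same faces of the unit cube as $D_N$ (Theorem 1). In particular, it determines treewidth.
- It gives the exact minimum of every supermodular cost over the triangulations of $H$ (Theorem 2).
- It describes the convex hull of the minimal triangulations of $H$ (Theorem 3). This polytope has a description like that of [5] for every graph, and an explicit dimension (Theorem 4).

Finally, Theorem 5 shows that clutters of unbounded size, other than the cluster inequalities, are necessary for exactness. The longer proofs are in the appendices.

## 2. Basic concepts

Throughout, $N$ is a set of $n\ge2$ nodes. Graphs are undirected and, unless stated otherwise, have node set $N$.

### 2.1. Notation

We write $S+a$ for $S\cup\{a\}$, $S-a$ for $S\setminus\{a\}$, and $\delta(\cdot)$ for the zero-one indicator of a statement. A *filter* is a class of subsets of $N$ closed under supersets. We put $\mathcal F_\gamma:=\{T\subseteq N:\gamma\in T\}$.

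Each vector $\mathsf c\in\mathbb R^{\mathcal P(N)}$ is accompanied by its *superset Möbius inversion* $\mathsf m$, determined by
$$\mathsf c(S)=\sum_{T\supseteq S}\mathsf m(T).$$
For a class $\mathcal A$ and a set function $f$ we put
$$\mathsf m[\mathcal A]:=\sum_{T\in\mathcal A}\mathsf m(T),\qquad \langle \mathsf m,f\rangle:=\sum_{T\subseteq N}\mathsf m(T)f(T).$$
If $\mathcal K$ is closed under subsets, then $\mathsf c$ vanishes outside $\mathcal K$ iff $\mathsf m$ does. The *support* of $\mathsf c$ is $\{S:\mathsf c(S)\ne0\}$. A function $f$ is *supermodular* if
$$f(A+a)-f(A)\le f(B+a)-f(B)\quad\text{whenever }A\subseteq B\subseteq N-a.$$

### 2.2. Chordal graph polytope and clutter relaxation

The *characteristic imset* of a chordal graph $G$ is $\mathsf c_G(S):=\delta(S\text{ is complete in }G)$, and $D_N$ is the convex hull of these vectors. *Cliques* are maximal complete sets. If $C_1,\dots,C_p$ are the cliques of $G$ and $S_2,\dots,S_p$ its separators, listed with multiplicity, then by [16]
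$$\langle\mathsf m_G,f\rangle=\sum_{j=1}^p f(C_j)-\sum_{j=2}^p f(S_j).\tag{1}$$

Let $\mathcal L$ be a clutter (an antichain of subsets of $N$) containing a singleton, and let $\mathcal L^\uparrow$ be the filter it generates. The *clutter inequality* of $\mathcal L$ is
$$1\le\sum_{\emptyset\ne\mathcal B\subseteq\mathcal L}(-1)^{|\mathcal B|+1}\,\mathsf c\Big(\bigcup\mathcal B\Big)=\mathsf m[\mathcal L^\uparrow].\tag{2}$$
The identity in (2) and the validity of the inequality for $D_N$ are proved in [16]. Three types of clutter inequality play a special role.

**Monotonicity inequalities:** $\mathcal L=\{S,\{\gamma\}\}$, which gives $\mathsf c(S+\gamma)\le\mathsf c(S)$.

**Cluster inequalities:** $\mathcal L=\{\{a\}:a\in C\}$, which gives
$$1\le u(\mathsf c,C):=\sum_{\emptyset\ne S\subseteq C}(-1)^{|S|+1}\mathsf c(S)=\mathsf m[\{T:T\cap C\ne\emptyset\}].$$

**Star inequalities:** $\mathcal L=\{\{\gamma\}\}\cup\{\{a,b\}:b\in B\}$, where $a\ne\gamma$ and $B\subseteq N\setminus\{a,\gamma\}$.

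**Definition 1** (clutter relaxation). *The polytope $R_N$ consists of the vectors $\mathsf c$ that satisfy $\mathsf c(S)=1$ for $|S|\le1$, the bound $\mathsf c(N)\ge0$, and all clutter inequalities. The polytope $R_N^*$ is defined likewise, using only the $O(n^22^n)$ inequalities of the three types above.*

Thus $D_N\subseteq R_N\subseteq R_N^*\subseteq[0,1]^{\mathcal P(N)}$. For $\mathsf c\in R_N$, every filter $\mathcal F$ and every node $\gamma$ satisfy
$$\mathsf m[\mathcal F\cap\mathcal F_\gamma]\le\mathsf m[\mathcal F].\tag{3}$$
If $\emptyset\in\mathcal F$, both sides equal one. Otherwise, since $\mathsf m[\mathcal F_\gamma]=1$, this is (2) for the clutter of minimal members of $\mathcal F\cup\mathcal F_\gamma$.

### 2.3. Minimal triangulations

Fix a graph $H$ with edge set $E$. A non-empty set $K\subseteq N$ is *connected* if the induced subgraph $H[K]$ is connected. The set of nodes outside $K$ with a neighbour in $K$ is denoted by $\partial K$.

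Let $\operatorname{comp}(T)$ be the class of components of $H[N\setminus T]$. A connected set $K$ belongs to it iff $\partial K\subseteq T$ and $K\cap T=\emptyset$. It is a *full component* of $T$ if $\partial K=T$. Let $\varphi(T)$ be the number of full components of $T$.

A triangulation of $H$ is *minimal* if no proper subgraph of it is a triangulation of $H$. We use three classes of sets.

- $\Delta:=\{S:\varphi(S)\ge2\}$ is the class of *minimal separators*. It contains $\emptyset$ iff $H$ is disconnected.
- $\Pi$ is the class of *potential maximal cliques*, that is, of cliques of minimal triangulations.
- $\mathcal Q$ is the class of *cliquish* sets: those $S$ in which any two distinct nodes are joined by a path of $H$ with no inner node in $S$.

The class $\mathcal Q$ is closed under subsets and contains every set that has a full component.

We use the following published facts. Statements for connected graphs extend component by component.

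**(F1)** [15] If $G'$ is a proper subgraph of $G$ and both are chordal, then $G-e$ is chordal for some edge $e$ of $G$ that is not in $G'$.

**(F2)** [3] One has $\Omega\in\Pi$ iff $\Omega\in\mathcal Q$ and $\varphi(\Omega)=0$. If $\Omega\in\Pi$ and $K\in\operatorname{comp}(\Omega)$, then $\partial K\in\Delta$.

**(F3)** [14] A set belongs to $\Delta$ iff it is a separator of some minimal triangulation of $H$.

**Definition 2** (minimal triangulation polytope).
$$M_H:=\operatorname{conv}\{\mathsf c_G:G\text{ is a minimal triangulation of }H\}.$$

## 3. Example: the cycle on four nodes

Let $H$ have the edges $12,23,34,14$, and let $\mathsf c\in R_N^*$ equal one on them. The cluster inequality for $123$ reduces to $\mathsf c(13)\le\mathsf c(123)$, and monotonicity gives the converse. By symmetry,
$$x:=\mathsf c(13)=\mathsf c(123)=\mathsf c(134),\qquad y:=\mathsf c(24)=\mathsf c(124)=\mathsf c(234).$$

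Put $z:=\mathsf c(1234)$. The cluster inequality for $N$ reads $x+y-z\ge1$, and the star inequality for $\{1,24,34\}$ reads $x+y-z\le1$. What remains is the triangle $x\le1$, $y\le 1$, $x+y\ge1$. Its vertices are the three triangulations of $H$, and its side $z=0$ is $M_H$.

Three features of this example hold for every graph:

- star inequalities force certain cluster inequalities to be tight;
- every point of $R_N$ that equals one on $E$ dominates a point of $M_H$;
- $M_H$ is obtained by setting the non-cliquish coordinates to zero.

## 4. Balance equations

For a connected set $K$, put
$$\beta(\mathsf c,K):=\mathsf m[\{T:K\in\operatorname{comp}(T)\}]=\sum_{A\subseteq K}(-1)^{|A|}\,\mathsf c(\partial K\cup A).\tag{4}$$
The second equality is inclusion-exclusion.

**Definition 3** (balanced vector). *A vector $\mathsf c$ is* **balanced** *for $H$ if $\mathsf c(\emptyset)=1$ and $\beta(\mathsf c,K)=0$ for every connected set $K$.*

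**Lemma 1** (fixing edges forces balance). *A vector with $\mathsf c(\emptyset)=1$ is balanced iff $u(\mathsf c,C)=1$ for every connected set $C$. Every $\mathsf c\in R_N^*$ that equals one on $E$ is balanced.*

*Proof.* A connected set $C$ misses $T$ iff it lies in a member of $\operatorname{comp}(T)$, and that member is unique. Hence
$$1-u(\mathsf c,C)=\sum_{K\supseteq C,\ K\text{ connected}}\beta(\mathsf c,K).$$
This system is triangular, which gives the first claim.

For the second, we prove $u(\mathsf c,C)=1$ by induction on $|C|$. The case $|C|=1$ is clear. Otherwise choose $a\in C$ such that $C':=C-a$ is connected, and a neighbour $\gamma\in C'$ of $a$. Let
$$\mathcal F:=\{T:a\in T,\ T\cap C'\ne\emptyset\}.$$
For this filter, (3) is the star inequality with $B=C'-\gamma$. It says that $\mathsf m[\mathcal F]\ge\mathsf c(\{a,\gamma\})=1$. Therefore
$$u(\mathsf c,C)=u(\mathsf c,C')+\mathsf m[\mathcal F_a]-\mathsf m[\mathcal F]\le1.$$
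The cluster inequality gives the converse. $\square$

### 4.1. The splitting procedure

We construct triangulations by the familiar recursion on connected sets that underlies [1]. Initially, the components of $H$ are *pending*. In each step we take a pending set $K$, *pick* a node $a\in K$, put $K_a:=K$, and replace $K$ by the components of $H[K-a]$. Each new pending set $K'$ satisfies
$$\partial K'\subseteq\partial K+a.\tag{5}$$
When all nodes have been picked, the *output* is the graph $G$ with the edges $\{a,b\}$ for $a\in N$ and $b\in\partial K_a$.

**Lemma 2** (output of the procedure). *The output $G$ is a triangulation of $H$, and each of its complete sets lies in some $\partial K_a+a$. For every set function $f$,*
$$\langle\mathsf m_G,f\rangle=f(\emptyset)+\sum_{a\in N}\big[f(\partial K_a+a)-f(\partial K_a)\big].\tag{6}$$

*Proof.* The pending sets are always the components of the subgraph of $H$ on the unpicked nodes. So $\partial K_a$ consists of nodes picked before $a$, and it includes every earlier $H$-neighbour of $a$. Thus $G$ contains $H$, and $\partial K_a$ is the set of earlier $G$-neighbours of $a$.

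By (5) and induction, each $\partial K_a$ is complete in $G$. The reverse of the picking order is therefore a perfect elimination ordering, and $G$ is chordal.

A non-empty set $S$ is complete iff $a\in S\subseteq\partial K_a+a$ for some $a$, which must be the last node of $S$. This proves (6) for the functions $f(T)=\delta(S\subseteq T)$, the case $S=\emptyset$ being trivial. These functions form a basis. $\square$

**Lemma 3** (a triangulation in the support). *If $\mathsf c$ is balanced and its support is closed under subsets, then some triangulation of $H$ has all its complete sets in that support.*

*Proof.* We run the procedure, maintaining $\mathsf c(\partial K)\ne0$ for every pending $K$. Initially $\partial K=\emptyset$, so this holds.

Given such a $K$, the equation $\beta(\mathsf c,K)=0$ and (4) yield a non-empty $A\subseteq K$ with $\mathsf c(\partial K\cup A)\ne0$. Pick any $a\in A$. Then $\mathsf c(\partial K+a)\ne0$, and (5) preserves the invariant. Lemma 2 completes the proof. $\square$

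## 5. Zero-one fixings are decided exactly

**Theorem 1** (rounding that keeps all integer components). *For every $\mathsf c\in R_N^*$ there is a chordal graph $G$ such that $\mathsf c_G(S)=\mathsf c(S)$ whenever $\mathsf c(S)\in\{0,1\}$. Hence $D_N$, $R_N$ and $R_N^*$ meet the same faces of the unit cube.*

*Proof.* Let the edges of $H$ be the pairs on which $\mathsf c$ equals one. By Lemma 1, $\mathsf c$ is balanced for $H$. It is non-negative and monotone, so its support is closed under subsets. Take $G$ from Lemma 3.

If $\mathsf c(S)=0$, then $\mathsf c_G(S)=0$. If $\mathsf c(S)=1$, then monotonicity shows that $S$ is complete in $H$, and so in $G$. $\square$

In the terminology of Davarnia and Hooker [7], these relaxations are *LP-consistent*. In a branch-and-bound search that fixes coordinates, every node with a feasible LP has a feasible integer solution.

**Corollary 1** (sandwich problems and treewidth). *Let $\mathcal K\subseteq\mathcal P(N)$. The graph $H$ has a triangulation with all complete sets in $\mathcal K$ iff some $\mathsf c\in R_N^*$ equals one on $E$ and zero outside $\mathcal K$. For $\mathcal K=\{S:|S|\le k\}$, this holds iff $H$ has treewidth less than $k$.*

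## 6. Supermodular costs are minimized exactly

To treat costs we use the whole family of clutter inequalities.

**Theorem 2** (domination). *Let $\mathsf c\in R_N$ equal one on $E$. Then there is $\bar{\mathsf c}\in M_H$ whose Möbius inversion $\bar{\mathsf m}$ satisfies*
$$\langle\bar{\mathsf m},f\rangle\le\langle\mathsf m,f\rangle\quad\text{for every supermodular }f.$$
*In particular, $\bar{\mathsf c}(S)\le\mathsf c(S)$ for every $S\subseteq N$.*

The proof is in Appendix B. It turns the clutter inequalities into a flow on the lattice of subsets, and the flow into a random run of the splitting procedure.

**Corollary 2** (no integrality gap). *Let $f$ be supermodular and $\mathcal K\subseteq\mathcal P(N)$. Then*
$$\min\{\langle\mathsf m,f\rangle:\ \mathsf c\in R_N,\ \mathsf c=1\text{ on }E,\ \mathsf c=0\text{ outside }\mathcal K\}$$
*equals the least cost (1) of a triangulation of $H$ with all complete sets in $\mathcal K$. Here $\min\emptyset=+\infty$.*

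*Proof.* Every such triangulation gives a feasible point. Conversely, for a feasible $\mathsf c$, the vector $\bar{\mathsf c}$ vanishes outside $\mathcal K$. It is therefore a convex combination of imsets of admissible triangulations, and one of them costs at most $\langle\mathsf m,f\rangle$. $\square$

**Example 1** (two costs). For $f(T)=\binom{|T|}2$, the cost (1) is the number of edges of $G$, so the LP gives the minimum fill-in. If node $a$ is a random variable with $r_a$ states, then $f(T)=\prod_{a\in T}r_a-1$ is supermodular. The cost is then the number of free parameters of the decomposable model.

## 7. The face of minimal triangulations

We first express minimality by the vanishing of coordinates. The next lemma collects elementary consequences of standard facts, and is proved in Appendix A.

**Lemma 4** (minimality). *Let $G$ be a triangulation of $H$.*

*(i) $G$ is minimal iff all its complete sets belong to $\mathcal Q$.*

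*(ii) If $G'$ is a chordal subgraph of $G$ and $f$ is supermodular, then $\langle\mathsf m_{G'},f\rangle\le\langle\mathsf m_G,f\rangle$.*

By (i), $M_H$ is the face of $D_N$ on which $\mathsf c=1$ on $E$ and $\mathsf c=0$ outside $\mathcal Q$. The key to its description is that the slack of each monotonicity inequality becomes a sum of coordinates.

**Lemma 5** (slack identity). *Let $\mathsf c$ be balanced and vanish outside $\mathcal Q$. For $S\subseteq N$ and $\gamma\notin S$, let $\mathcal D(S,\gamma)$ be the class of connected sets $D$ with $\gamma\in D$, $D\cap S=\emptyset$ and $S\not\subseteq\partial D$. Then*
$$\mathsf c(S)=\mathsf c(S+\gamma)+\sum_{D\in\mathcal D(S,\gamma)}\mathsf c(S\cup\partial D).\tag{7}$$

*Proof.* The difference $\mathsf c(S)-\mathsf c(S+\gamma)$ is the sum of $\mathsf m(T)$ over the sets $T\supseteq S$ with $\gamma\notin T$. Group these sets by the member $D$ of $\operatorname{comp}(T)$ that contains $\gamma$. This gives
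$$\mathsf c(S)-\mathsf c(S+\gamma)=\sum_D\mathsf m[\{T:S\cup\partial D\subseteq T,\ T\cap D=\emptyset\}],$$
where $D$ ranges over the connected sets that contain $\gamma$ and miss $S$.

If $S\subseteq\partial D$, the summand is $\beta(\mathsf c,D)=0$.

Otherwise, choose $s\in S\setminus\partial D$. Every path from a node of $D$ to $s$ has an inner node in $\partial D$. So a set $T\supseteq S\cup\partial D$ that meets $D$ is not cliquish, and has $\mathsf m(T)=0$. The condition $T\cap D=\emptyset$ can thus be dropped, and the summand is $\mathsf c(S\cup\partial D)$. $\square$

**Theorem 3** (complete description of the face). *For every graph $H$ and every $\mathsf c\in\mathbb R^{\mathcal P(N)}$, the following are equivalent:*

*(a) $\mathsf c\in M_H$;*

*(b) $\mathsf c\in R_N$, $\mathsf c=1$ on $E$, and $\mathsf c=0$ outside $\mathcal Q$;*

*(c) $\mathsf c$ is balanced, $\mathsf c=0$ outside $\mathcal Q$, and $\mathsf c(\Omega)\ge0$ for every $\Omega\in\Pi$.*

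*In (b), one may replace $R_N$ by $R_N^*$.*

*Proof.* Lemma 4(i) gives (a)⇒(b). Lemma 1 gives (b)⇒(c), even with $R_N^*$. It remains to prove that the polyhedron $\mathsf P$ defined by (c) lies in $M_H$.

Let $\mathsf c\in\mathsf P$. We show $\mathsf c(S)\ge0$ by downward induction on $|S|$. This is assumed if $S\notin\mathcal Q$ or $S\in\Pi$. By (F2), any other $S$ has a full component $K$. Choose $\gamma\in K$. Each $D\in\mathcal D(S,\gamma)$ is a subset of $K$, and $D\neq K$ because $\partial K=S$. Since $K$ is connected, $\partial D$ meets $K$. Thus all sets on the right of (7) strictly contain $S$, and $\mathsf c(S)\ge0$ follows.

Now (7) gives $\mathsf c(S+\gamma)\le\mathsf c(S)$ for all $S$ and $\gamma\notin S$. Hence $\mathsf P$ is bounded, and each of its points has a support closed under subsets.

Let $\mathsf c$ be a vertex of $\mathsf P$. Lemma 3 provides a triangulation $G$ whose complete sets lie in the support of $\mathsf c$, and so in $\mathcal Q$. By Lemma 4(i), $\mathsf c_G\in M_H\subseteq\mathsf P$. For small $\varepsilon>0$, the vector $(1+\varepsilon)\mathsf c-\varepsilon\mathsf c_G$ also satisfies (c). Since $\mathsf c$ is a vertex, $\mathsf c=\mathsf c_G$. $\square$

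The last step, finding a triangulation in the support and subtracting it, follows the argument for polygons [5, 18].

### 7.1. A description by cliques and separators

In terms of $\mathsf m$, only the coordinates in $\Pi\cup\Delta$ are needed.

**Theorem 4** (compact description and dimension). *The Möbius inversion maps $M_H$ onto the set of vectors $\mathsf m$ that vanish outside $\Pi\cup\Delta$ and satisfy*
$$
\begin{aligned}
\sum_{T}\mathsf m(T)&=1,\\
\sum_{T:\,K\in\operatorname{comp}(T)}\mathsf m(T)&=0&&\text{for each full component $K$ of each }S\in\Delta,\\
\mathsf m(\Omega)&\ge0&&\text{for each }\Omega\in\Pi.
\end{aligned}\tag{8}
$$
*On this polytope, $\mathsf m(\Omega)=\mathsf c(\Omega)$ for $\Omega\in\Pi$. Moreover,*
$$\dim M_H=|\Pi|-1-\sum_{S\in\Delta}\big(\varphi(S)-1\big).\tag{9}$$

The proof is in Appendix C.

Thus $M_H$ has at most $|\Pi|$ facets. Each is defined by a coordinate that is zero or one at every vertex, so $M_H$ is a 2-level polytope.

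For a minimal triangulation $G$, the value $\mathsf m_G(\Omega)$ indicates whether $\Omega$ is a clique of $G$. An LP over (8) therefore optimizes *any* sum of clique weights over minimal triangulations. One example is the total table size $\sum_j\prod_{a\in C_j}r_a$ of the junction tree.

**Example 2** (cycles). If $H$ is a cycle of length $n\ge4$, then $\Pi$ consists of all triples and $\Delta$ of all diagonals. The equations for a diagonal $S$ say that the triangles containing $S$ have total weight $-\mathsf m(S)$ on each side of it. Up to the form of the normalization, this is the description for a convex polygon in [5, 8]. Formula (9) gives the dimension $\binom{n-1}{3}$.

Bouchitté and Todinca [4] observed that $|\Pi|\ge|\Delta|/n$; see also [10]. Formula (9) removes the factor $n$.

**Corollary 3** (cliques outnumber separators). *Every graph $H$ satisfies*
$$|\Pi|\ \ge\ 1+\sum_{S\in\Delta}\big(\varphi(S)-1\big)\ \ge\ |\Delta|+1.$$
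*The first inequality is an equality iff $H$ is chordal.*

*Proof.* By (9), the first inequality holds, with equality iff $H$ has only one minimal triangulation. A chordal graph has only one. If $H$ is not chordal, take a minimal triangulation and an edge $e\notin E$ of it. The complete graph minus $e$ is a triangulation of $H$, and it contains a different minimal one. The second inequality holds because $\varphi\ge2$ on $\Delta$. $\square$

## 8. The limits of exactness

The experiments in [16] used the cluster inequalities and clutters with at most four members. No family of this kind has the properties proved above.

**Theorem 5** (small clutters do not detect treewidth). *For all $r\ge2$ and $t\ge3$, there are a graph $H$ of treewidth at least $t$ and a non-negative vector $\mathsf c$ with the following properties. The vector equals one on $E$ and on sets of size at most one, and it vanishes on sets of size greater than three. It satisfies*

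- *every cluster inequality,*
- *every clutter inequality with $|\mathcal L|\le r$, and*
- *every inequality valid for $D_N$ that involves only subsets of some set of at most $3r$ nodes.*

The construction is in Appendix D. By Corollary 1, adding the star inequalities excludes every such vector.

**Example 3** (the face of all triangulations). Neither supermodularity in Corollary 2 nor the restriction to $\mathcal Q$ in Theorem 3(b) can simply be dropped. By [17], there are a node set $N'$ and a vector $\mathsf c'\in R_{N'}\setminus D_{N'}$. Add a new node $\gamma$, put $N:=N'+\gamma$, and define $\mathsf c(S):=\mathsf c'(S-\gamma)$. For a filter $\mathcal F$ containing a singleton,
$$\mathsf m[\mathcal F]=\mathsf m'[\{T\subseteq N':T+\gamma\in\mathcal F\}]\ge1.$$
So $\mathsf c\in R_N\setminus D_N$, although $\mathsf c$ equals one on all edges of the star with centre $\gamma$.

## 9. Conclusion: summary and open tasks

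The clutter inequalities solve the triangulation problem exactly, and they describe the face of minimal triangulations of every graph. These are polyhedral results; we do not claim better running times than dynamic programming. Nor do they make learning exact. Maximizing the likelihood means minimizing (1) for the empirical entropy, which is submodular.

Two tasks remain open. The first is to decide whether Theorem 2 holds for $R_N^*$. The second is to test a dedicated separation routine for star inequalities, which Theorems 1 and 5 suggest adding to the cutting plane method of [16].

## Appendix A. Proof of Lemma 4

**Claim.** A triangulation is minimal iff its complete sets are cliquish, and passing to a chordal subgraph does not increase a supermodular cost.

*Proof.* Suppose that $G$ and $G-ab$ are both chordal, where $ab$ is an edge of $G$. The common neighbours of $a$ and $b$ are pairwise adjacent, since otherwise $G-ab$ has a chordless four-cycle. Together with $a$ and $b$, they form the unique clique $C$ of $G$ containing $ab$.

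(ii) In this situation, $\mathsf c_G(S)-\mathsf c_{G-ab}(S)=\delta(\{a,b\}\subseteq S\subseteq C)$. Hence
$$\langle\mathsf m_G-\mathsf m_{G-ab},f\rangle=f(C)-f(C-a)-f(C-b)+f(C-a-b)\ge0.$$
Repeated use of (F1) gives the claim.

(i) Suppose that $G$ is not minimal. By (F1), $G-ab$ is chordal for some edge $ab\notin E$ of $G$. Let $C$ be as above. If $C$ were cliquish, $G-ab$ would contain a path from $a$ to $b$ with no inner node in $C$. A shortest such path has at least three edges, and with $ab$ it forms a chordless cycle of $G$. So $C\notin\mathcal Q$.

Conversely, suppose that $S\notin\mathcal Q$ is complete in $G$. Then some $a,b\in S$ lie in different members of $\operatorname{comp}(Z)$, where $Z:=S\setminus\{a,b\}$. Delete from $G$ all edges between different members of $\operatorname{comp}(Z)$. The resulting graph contains $H$ and lacks $ab$.

It is also chordal. A cycle meeting two members of $\operatorname{comp}(Z)$ has two non-consecutive nodes in the complete set $Z$. Any other cycle lies in an unchanged induced subgraph of $G$. So $G$ is not minimal. $\square$

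## Appendix B. Proof of Theorem 2

**Claim.** If $\mathsf c\in R_N$ equals one on $E$, then some point of $M_H$ costs no more than $\mathsf c$ under every supermodular function.

*Proof.* **Step 1: a flow.** Let $\mathcal F$ be a filter. Applying (3) once for each node gives
$$\mathsf m[\mathcal F]\ge\mathsf m[\mathcal F\cap\{N\}]\ge0.$$

Consider the directed graph on $\mathcal P(N)$ with an arc $B\to B+a$ for each pair $(a,B)$ with $a\notin B$. Give the vertex $T$ the demand $\mathsf m(T)-\delta(T=\emptyset)$. The demands sum to zero.

With unlimited capacities, such demands can be met by a non-negative flow iff every vertex set without outgoing arcs has non-negative total demand [9]. These sets are the filters. The filter $\mathcal P(N)$ has total demand zero, and any other filter $\mathcal F$ has total demand $\mathsf m[\mathcal F]\ge0$. So there are numbers $\eta(a,B)\ge0$ such that, for every set function $f$,
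$$\langle\mathsf m,f\rangle=f(\emptyset)+\sum_{(a,B)}\eta(a,B)\,\big[f(B+a)-f(B)\big].\tag{B.1}$$

**Step 2: conservation at connected sets.** Let $K(a,B)$ be the member of $\operatorname{comp}(B)$ containing $a$. Say that $(a,B)$ *creates* $K$ if $K$ is a component of $H[K(a,B)-a]$. The class $\operatorname{comp}(B+a)$ arises from $\operatorname{comp}(B)$ by removing $K(a,B)$ and adding the created sets.

For a connected set $K$, put
$$p(K):=\sum_{(a,B):\,K(a,B)=K}\eta(a,B).$$
Apply (B.1) to $f(T)=\delta(K\in\operatorname{comp}(T))$. The left side is $\beta(\mathsf c,K)$, which vanishes by Lemma 1. Hence
$$p(K)=\delta(K\in\operatorname{comp}(\emptyset))+\sum_{(a,B)\text{ creates }K}\eta(a,B).\tag{B.2}$$

**Step 3: a random run.** Equations (B.2) are flow equations of a dynamic program in the sense of [13], and we decompose the flow accordingly.

Run the splitting procedure as follows. For a pending set $K$, choose a pair $(a,B)$ with $K(a,B)=K$ with probability $\eta(a,B)/p(K)$. Pick $a$, and record $B_a:=B$. If $p(K)=0$, choose any such pair.

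We claim that $K$ becomes pending with probability $p(K)$. This implies that each pair with $K(a,B)=K$ is chosen with probability $\eta(a,B)$.

We use downward induction on $|K|$. A set becomes pending at most once, either initially or because a chosen pair creates it. A pair that creates $K$ has $|K(a,B)|>|K|$, so it is chosen with probability $\eta(a,B)$. The claim is now (B.2).

**Step 4: comparison of costs.** Let $G$ be the output and let $f$ be supermodular. Since $K_a\in\operatorname{comp}(B_a)$, we have $\partial K_a\subseteq B_a\subseteq N-a$. By (6),
$$\langle\mathsf m_G,f\rangle\le f(\emptyset)+\sum_{a\in N}\big[f(B_a+a)-f(B_a)\big].$$
By Step 3 and (B.1), the expectation of the right side is $\langle\mathsf m,f\rangle$.

Inside each possible output $G$, fix a minimal triangulation $G'$ of $H$, and let $\bar{\mathsf c}$ be the expectation of $\mathsf c_{G'}$. This point of $M_H$ does not depend on $f$, and Lemma 4(ii) gives $\langle\bar{\mathsf m},f\rangle\le\langle\mathsf m,f\rangle$.

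Finally, $f(T)=\delta(S\subseteq T)$ is supermodular, which gives $\bar{\mathsf c}(S)\le\mathsf c(S)$. $\square$

## Appendix C. Proof of Theorem 4

**Claim.** The system (8) on $\Pi\cup\Delta$ describes the Möbius image of $M_H$, and the dimension is given by (9).

*Proof.* **Two observations.** First, each $\Omega\in\Pi$ is maximal in $\mathcal Q$. Indeed, if $\Omega+a\in\mathcal Q$ with $a\notin\Omega$, then the member of $\operatorname{comp}(\Omega)$ containing $a$ is full, contrary to (F2). So $\mathsf c(\Omega)=\mathsf m(\Omega)$ whenever $\mathsf m$ vanishes outside $\mathcal Q$.

Second, if $T\in\Pi\cup\Delta$ and $K\in\operatorname{comp}(T)$, then $\partial K\in\Delta$. For $T\in\Pi$, this is (F2). For $T\in\Delta$, take a full component $K'\ne K$ of $T$. Then $K$ and the member of $\operatorname{comp}(\partial K)$ containing $K'$ are two full components of $\partial K$.

**The description.** For a minimal triangulation $G$, the vector $\mathsf m_G$ vanishes outside $\Pi\cup\Delta$ by (1) and (F3). It satisfies (8) by Theorem 3 and the first observation.

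Conversely, let $\mathsf m$ vanish outside $\Pi\cup\Delta\subseteq\mathcal Q$ and satisfy (8). By the second observation, the balance equations missing from (8) have no non-zero terms. By the first, $\mathsf c(\Omega)\ge0$ on $\Pi$. So $\mathsf c$ satisfies condition (c) of Theorem 3.

**The dimension.** Let $\mathcal K$ be the class of sets that are complete in some minimal triangulation. It is closed under subsets, and $\Pi\cup\Delta\subseteq\mathcal K\subseteq\mathcal Q$. Let $\mathsf A$ be the affine space of balanced vectors vanishing outside $\mathcal K$.

By Theorem 3, $M_H$ is cut out of $\mathsf A$ by the inequalities $\mathsf c(\Omega)\ge0$, $\Omega\in\Pi$. All of them are strict at the average of the vertices of $M_H$. Hence $\dim M_H=\dim\mathsf A$.

In the coordinates $\mathsf m\in\mathbb R^{\mathcal K}$, the space $\mathsf A$ is defined by $\sum_T\mathsf m(T)=1$ and the balance equations for the connected sets $K$ with $\partial K\in\mathcal K$. The other balance equations are void. This makes $1+\sum_{S\in\mathcal K}\varphi(S)$ equations.

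To see that they are independent, suppose that
$$y_0+\sum_{K:\,\partial K\in\mathcal K}y_K\,\delta(K\in\operatorname{comp}(T))=0\quad\text{for all }T\in\mathcal K.\tag{C.1}$$
If some $y_K$ is non-zero, choose such a $K$ minimal under inclusion. The set $\partial K$ is complete in a minimal triangulation $G$. From $\beta(\mathsf c_G,K)=0$ and (4), we obtain $a\in K$ with $\partial K+a\in\mathcal K$.

Subtracting (C.1) for $T=\partial K+a$ from (C.1) for $T=\partial K$ gives $y_K=\sum_{K'}y_{K'}$, where $K'$ ranges over the components of $H[K-a]$. The right side is zero by minimality, a contradiction. So all $y_K$ vanish, and then so does $y_0$.

It follows that
$$\dim M_H=\sum_{S\in\mathcal K}\big(1-\varphi(S)\big)-1.$$
The members of $\mathcal K$ with $\varphi=0$ form $\Pi$, and those with $\varphi\ge2$ form $\Delta$. This gives (9). $\square$

## Appendix D. Proof of Theorem 5

**Claim.** Cluster inequalities and inequalities on boundedly many nodes admit a vector with clique size limit three that equals one on a graph of arbitrarily large treewidth.

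*Proof.* **Construction.** Put $q:=3r+1$. Let $J$ arise from the complete graph on $t+1$ nodes by replacing each edge by a path with $q$ edges. Let $H$ arise from $J$ by replacing each edge $g=\{a,b\}$ by a path
$$P_g:\quad a,z_1,\dots,z_q,b,$$
whose node set we denote by $N_g$. As a subdivision of the complete graph on $t+1$ nodes, $H$ has treewidth at least $t$. Two different sets $N_g$ share at most one node, which is a node of $J$.

Let $F_{g,i}$ be the graph on $N_g$ obtained from $P_g$ by adding the edge $g$ and joining $z_i$ to all other nodes. It is a fan triangulation of a cycle, so it is chordal with cliques of size three. For $S\subseteq N_g$, put
$$\mathsf c(S):=\frac1q\Big(\sum_{i=1}^q\mathsf c_{F_{g,i}}(S)-\delta(S=g)\Big).\tag{D.1}$$
Put $\mathsf c(S):=0$ if $S$ lies in no $N_g$. This vector is well defined and non-negative, and it has the required ones and zeros.

**Cluster inequalities.** Let $C\ne\emptyset$, and let $U$ be the set of nodes of $J$ in $C$. With $u(\mathsf c,\emptyset)=0$, we have
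$$u(\mathsf c,C)=|U|+\sum_g\big[u(\mathsf c,C\cap N_g)-|U\cap g|\big].\tag{D.2}$$
If $C$ meets $N_g$, then (D.1) and the cluster inequalities for the graphs $F_{g,i}$ give
$$u(\mathsf c,C\cap N_g)\ge1+\tfrac1q\,\delta(g\subseteq U).$$
If $U=\emptyset$, this already yields $u(\mathsf c,C)\ge1$. Otherwise, (D.2) gives
$$u(\mathsf c,C)\ge|U|-(1-\tfrac1q)\,e(U),$$
where $e(U)$ is the number of edges of $J[U]$.

For $i=1,\dots,q$, deleting the $i$-th edge of each of the paths that form $J$ leaves a forest, which has at most $|U|-1$ edges inside $U$. Averaging over $i$ gives $(1-\frac1q)\,e(U)\le|U|-1$. Hence $u(\mathsf c,C)\ge1$.

**Inequalities on few nodes.** Let $|W|\le3r<q$. We show that the restriction of $\mathsf c$ to $\mathcal P(W)$ is a convex combination of imsets of chordal graphs on $W$. This suffices, because such graphs extend to $N$ by adding isolated nodes.

For each $g$, some node $z_i$ of $P_g$ lies outside $W$. The only triangle of $F_{g,i}$ containing $g$ is $g+z_i$. So, for $S\subseteq W\cap N_g$,
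$$\mathsf c_{F_{g,i}}(S)-\delta(S=g)=\mathsf c_{P_g}(S).$$
By (D.1), the restriction of $\mathsf c$ to $\mathcal P(W\cap N_g)$ is thus the average of $q$ imsets of chordal graphs. For each $g$, choose one of these $q$ graphs uniformly at random, and let $G$ be their union.

A cycle of $G$ that lies in no single $N_g$ would give a cycle of $J$ with all its nodes in $W$. This is impossible, since every cycle of $J$ has at least $3q$ nodes. So every cycle and every complete set of $G$ lies in one $N_g$. Therefore $G$ is chordal, and the expectation of $\mathsf c_G$ is the restriction of $\mathsf c$ to $\mathcal P(W)$.

**Small clutters.** Let $|\mathcal L|\le r$. Members of $\mathcal L$ with more than three elements occur only in vanishing terms of (2), so they may be removed. The remaining clutter contains a singleton and involves at most $3r$ nodes. Its inequality holds by the previous part. $\square$
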